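Claude

*Autonomous unpublished manuscript*

UDC 518:62-50

MATHEMATICS

# ON A SHORT PROOF OF CONVERGENCE OF THE BUDAK–VIGNOLI–GAPONENKO METHOD FOR A CONTINUOUS CONVEX FUNCTIONAL

**1°. Statement of the problem. Idea of the proof.** Let $U$ be a nonempty bounded closed convex set in a Hilbert space $H$, and let $J$ be a continuous convex functional on $U$, with least value $J^*$. Among the minimizers of $J$ exactly one, $u^*_{\min}$, has least norm; put $\alpha^*=\|u^*_{\min}\|$. The problem is to approximate $u^*_{\min}$ in norm when extremal problems can be solved only to a prescribed accuracy in the functional.

The regularization of such problems goes back to A. N. Tikhonov $^{(1)}$. In $^{(2)}$, B. M. Budak, A. Vignoli and Yu. L. Gaponenko proposed minimizing $J$ approximately on the intersections of $U$ with expanding balls, and announced that their algorithm converges strongly to $u^*_{\min}$ (Theorem 1 there). Their scheme rests on three lemmas. These concern the continuity of the minimum as a function of the radius, the uniqueness and position of the exact minimizer in a ball, and the strong convergence of minimizing sequences to that minimizer. The same authors published a longer paper $^{(3)}$. I have not seen its text, so the comparison here is with the scheme of $^{(2)}$. The usual way to obtain strong convergence in regularization theory is to extract a weakly convergent subsequence, identify its limit by weak lower semicontinuity, and then use convergence of the norms (see, for example, $^{(4)}$, §10.2).

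In the present note the theorem is proved in full without any of the three lemmas and without the weak topology. The idea is that whenever the algorithm accepts a point $u_n$ in a ball of radius $\alpha_n$, its acceptance test forces the midpoint of $u_n$ and $u^*_{\min}$ out of that ball. The parallelogram law then gives

$$\|u_n-u^*_{\min}\|^2\le 2\bigl((\alpha^*)^2-\alpha_n^2\bigr).$$

The same inequality, with rejected points in place of $u^*_{\min}$, shows that $\alpha_n\to\alpha^*$. There is no need to prove first that $\{u_n\}$ is minimizing, or to treat $\alpha^*=0$ separately. The estimate itself is not contained in $^{(2)}$.

The use of a midpoint with the parallelogram law comes from F. Riesz's classical proof of the nearest-point theorem. For an *exact* minimizer on a ball in $\mathbb R^d$ containing no solution, the estimate is known with constant 1 (see $^{(5)}$, Theorem 8.1, and $^{(6)}$, Theorem 2.3). Inexact minimization on balls, with the error measured by a distance or a residual, is studied in $^{(7,\,8)}$. Passing to unsuccessful steps whose lengths tend to zero is a standard device in the theory of direct search $^{(9)}$.

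**2°. Basic definitions and a lemma.** As in $^{(2)}$, we take the origin to lie in $U$ and fix $R>\sup_{u\in U}\|u\|$. For $0\le\alpha\le R$ put

$$U_\alpha=\{u\in U:\ \|u\|\le\alpha\},$$

so that $U_R=U$. An element $v\in U_\alpha$ is called an *$\varepsilon$-solution on $U_\alpha$* if $J(v)<\inf_{U_\alpha}J+\varepsilon$.

**Lemma.** *If $v$ is an $\varepsilon$-solution on $U_\alpha$, and $z\in U$ satisfies $J(z)\le J(v)-2\varepsilon$, then*

$$\|v-z\|^2\le 2\bigl(\|z\|^2-\alpha^2\bigr).$$

**Proof.** The midpoint $m=(v+z)/2$ lies in $U$, and by convexity $J(m)\le J(v)-\varepsilon<\inf_{U_\alpha}J$. Hence $\|m\|>\alpha\ge\|v\|$, and

$$\|v-z\|^2=2\|v\|^2+2\|z\|^2-4\|m\|^2\le 2\|z\|^2-2\alpha^2.\qquad\square$$

**3°. The regularization algorithm and its convergence.** We recall the algorithm of $^{(2)}$. Fix positive numbers $\varepsilon_n\to0$ and start from $u_0=0$, $\alpha_0=0$.

*Step $n\ge1$.* Let $k_n$ be the length of the run of unsuccessful steps ending at step $n-1$, with $k_n=0$ if $n=1$ or step $n-1$ was successful. Form the trial radius

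$$\beta_n=\alpha_{n-1}+(R-\alpha_{n-1})/2^{k_n+1}.$$

Take any $\varepsilon_n$-solution $v_n$ on $U_{\beta_n}$ and any $\varepsilon_n$-solution $w_n$ on $U$. Compare the closed intervals of radius $\varepsilon_n$ centred at $J(v_n)$ and $J(w_n)$.

a) If they meet, the step is *unsuccessful*, and $u_n=u_{n-1}$, $\alpha_n=\alpha_{n-1}$.

b) If they are disjoint, the step is *successful*, and $u_n=v_n$, $\alpha_n=\beta_n$.

By induction $\alpha_{n-1}<\beta_n<R$, so $\{\alpha_n\}$ is nondecreasing. Since $J^*\le J(w_n)<J^*+\varepsilon_n$ and $J(v_n)\ge J^*$, success means precisely that $J(v_n)>J(w_n)+2\varepsilon_n$. Consequently

$$J(v_n)>J^*+2\varepsilon_n\quad\text{at a successful step},\tag{1}$$

$$J(v_n)<J^*+3\varepsilon_n\quad\text{at an unsuccessful step}.\tag{2}$$

**Theorem.** *Let $J$ be continuous and convex on a bounded closed convex set $U\subset H$, with $0\in U$ and $R>\sup_U\|u\|$. For any positive $\varepsilon_n\to0$ and any choice of the $\varepsilon_n$-solutions in the algorithm:*

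1) *$\alpha_n$ is nondecreasing and tends to $\alpha^*$;*

2) *$u_n\to u^*_{\min}$ strongly in $H$.*

*Moreover, for every $n\ge0$,*

$$\|u_n-u^*_{\min}\|^2\le 2\bigl((\alpha^*)^2-\alpha_n^2\bigr).\tag{3}$$

**Proof.** I. *Successful steps.* For each $n\ge0$ there is a level $c_n>J^*$ such that

$$\|u_n-z\|^2\le 2\bigl(\|z\|^2-\alpha_n^2\bigr)\quad\text{whenever } z\in U,\ J(z)\le c_n.\tag{4}$$

Indeed, for $n=0$ any level will do, and at an unsuccessful step we keep $c_n=c_{n-1}$. At a successful step we take $c_n=J(v_n)-2\varepsilon_n$ and use (1) and the lemma. The choice $z=u^*_{\min}$ gives (3). In particular, $a=\lim\alpha_n\le\alpha^*<R$. Both 1) and 2) will follow once we show that $a\ge\alpha^*$.

II. *Unsuccessful steps.* There are arbitrarily long runs of unsuccessful steps. Otherwise $k_n\le K$ for all $n$ and some $K$, so infinitely many steps succeed, each increasing the radius by at least $(R-a)/2^{K+1}$, which is impossible. For each $j\ge1$, choose $j$ consecutive unsuccessful steps, let $n\ge j$ be the last of them, and put $z_j=v_n$. Since $k_n\ge j-1$, the definition of $\beta_n$ and (2) give

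$$\|z_j\|\le a+R/2^{j},\qquad J(z_j)\to J^*.\tag{5}$$

III. *Passage to the limit.* By (4) and (5), for every fixed $n$,

$$\limsup_{j\to\infty}\|u_n-z_j\|^2\le 2\bigl(a^2-\alpha_n^2\bigr).$$

The right side tends to zero as $n\to\infty$. Thus tails of $\{z_j\}$ lie in balls of arbitrarily small radius, and $\{z_j\}$ is a Cauchy sequence. By (5) its limit $z_\infty\in U$ is a minimizer of $J$ of norm at most $a$. Hence $\alpha^*\le a$. $\square$

**4°. On the hypotheses and the constant in the estimate.** The following remarks are not needed for the proof.

Continuity of $J$ was used only to conclude that $J(z_\infty)=J^*$, and lower semicontinuity suffices for this. For continuous $J$, assertion 2) also shows that $\{u_n\}$ is a minimizing sequence.

The existence and uniqueness of $u^*_{\min}$ were taken as part of the statement of the problem. They conceal no appeal to weak compactness, since the argument proves them as well whenever $J^*$ is finite, which the algorithm presupposes. Indeed, (4) with any admissible $z$ gives $a\le\sup_U\|u\|<R$. This is all that II and III need to produce a minimizer $z_\infty=\lim u_n$ with $\|z_\infty\|\le a$. For any minimizer $z$, letting $n\to\infty$ in (4) gives

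$$\|z_\infty-z\|^2\le2\bigl(\|z\|^2-\|z_\infty\|^2\bigr),$$

so $z_\infty$ is the unique minimizer of least norm.

Finally, the constant 2 in (3) cannot be reduced. Take $H=\mathbb R^2$, $J(x,y)=-x$, $R=2$ and $1<s\le2$. Let $U$ be the triangle with vertices

$$0,\qquad p=(4/5,\ 3/5),\qquad q=(1+s/5,\ -3s/5).$$

Then $u^*_{\min}=q$, $\|q\|^2=1+\tfrac25s(1+s)<R^2$ and $\beta_1=1$. The side $pq$ contains $(1,0)$, so $\inf_{U_1}J=-1$. If $1/5<\varepsilon_1<(1+s)/10$, we may take $v_1=p$, $w_1=q$, and the first step is successful. In this case

$$\frac{\|u_1-u^*_{\min}\|^2}{(\alpha^*)^2-\alpha_1^2}=\frac{\tfrac25(1+s)^2}{\tfrac25s(1+s)}=1+\frac1s,$$

which tends to 2 as $s\to1$.
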